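\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\Hyp}{Hyp}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Exact Spreading Thresholds for Quasi-Uniform\\ Storage Allocations with Scaled Exponential Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The service rate of a coded storage system depends on how widely each file is spread. Peng, Noori, and Soljanin gave sufficient conditions for minimal spreading (replication) to be the best quasi-uniform allocation of a large file, and sufficient conditions for it not to be. A wide gap separates the two. For scaled exponential service, we close this gap under both fixed-size and probabilistic access: replication is the best quasi-uniform allocation if and only if it is at least as good as spreading over twice as many nodes. For the same service model, we prove their conjecture that the optimal spreading is monotone in the access level, and we give sharp conditions for maximal spreading. For shifted exponential service, we show that optimality of replication among quasi-uniform allocations is governed by a single threshold. We locate it to within three, measured in the expected number of accessed replicas. For small files with exponential service, we show that replication is optimal among all allocations.
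\end{abstract}

\begin{IEEEkeywords}
Distributed storage, service rate, quasi-uniform allocations, erasure coding, replication.
\end{IEEEkeywords}

\section{Introduction}

A distributed storage system (DSS) stores files redundantly because some of its nodes may be out of reach and others may be slow. Once the amount of redundancy is fixed, the designer must still decide how many nodes should share it. Spreading a file widely shortens the transfer from each node, but the user then needs more nodes to respond.

Allocations were first studied for the probability of recovery \cite{leong,sardari}. That problem is tied to hypergraph matchings and to Samuels' conjecture \cite{alon}, a proof of which recently appeared in \cite{ling}. The service rate is a different objective, since it also accounts for the speed of the accessed nodes. Noori, Soljanin, and Ardakani \cite{nsa} showed that replication is the best quasi-uniform allocation for small files. Peng and Soljanin \cite{ps} showed that this fails for large files.

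The closest work is that of Peng, Noori, and Soljanin \cite{pns}, whose model we use. Its main results on large files, collected in \cite[Table~I]{pns}, are sufficient conditions for replication to be optimal and to be non-optimal. We know of no later improvement. These conditions leave much undecided. With redundancy two and scaled exponential service, for example, they say nothing when the node failure probability lies between $0.33$ and $0.83$. Conjectures~1 and~2 of \cite{pns}, which go back to \cite{ps}, assert that the optimal spreading grows from minimal to maximal as access improves. For scaled exponential service, we find the exact condition for replication to be the best quasi-uniform allocation, and we prove the conjectured monotonicity. We also obtain partial results for shifted exponential service.

Sec.~\ref{sec:model} describes the model and the classical tools we use. Sec.~\ref{sec:contrib} summarizes the results. Secs.~\ref{sec:small}, \ref{sec:scaled}, and \ref{sec:shift} treat the three service models, and Sec.~\ref{sec:con} concludes. Two technical lemmas are proved in the appendices.

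\section{System Model and Preliminaries}\label{sec:model}

\subsection{Storage Model}
A file of $k$ blocks is encoded by an MDS code into $mk$ blocks, where $m$ is a positive integer. An \emph{allocation} places a fraction $u_i\in[0,1]$ of the file size on node $i\in\{1,\dots,N\}$, with $\sum_iu_i=m$. The \emph{$\alpha$ quasi-uniform allocation} has $u_i=1/\alpha$ on the first $m\alpha$ nodes and $u_i=0$ elsewhere. Here $\alpha$ is an integer with $1\le\alpha\le M=\lfloor N/m\rfloor$, and we assume $M\ge2$. The cases $\alpha=1$ and $\alpha=M$ are called \emph{minimal} and \emph{maximal spreading}.

\subsection{Data Access Models}
Under \emph{fixed-size access}, a request reaches a uniformly random set of $r\ge1$ nodes. Under \emph{probabilistic access}, each node fails to respond with probability $p<1$, independently of the others. We treat the two models together by setting
\[
(q,q')=\Bigl(\frac rN,\frac{r-1}{N-1}\Bigr)\quad\text{or}\quad(q,q')=(1-p,1-p),\qquad\text{and}\qquad x=mq .
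\]
We call $q$ the \emph{access level}. Note that $q'\le q$.

Let $\Hyp(n,K,j)$ be the law of the number of marked items in a random $j$-subset of $n$ items, of which $K$ are marked. Let $\varphi_\alpha$ be the number of accessed nodes among the first $m\alpha$. Its law is $\Hyp(N,m\alpha,r)$ or $\Bin(m\alpha,q)$, and its mean is $\alpha x$. In both models, for $\alpha<\beta$, the law of $\varphi_\alpha$ given $\varphi_\beta=j$ is $\Hyp(m\beta,m\alpha,j)$. Conditioning on one node being accessed gives, for every function $f$,
\begin{equation}\label{eq:bias}
\E[\varphi_\alpha f(\varphi_\alpha)]=\alpha x\,\E f(1+B_\alpha),
\end{equation}
where $B_\alpha$ is $\Hyp(N-1,m\alpha-1,r-1)$ or $\Bin(m\alpha-1,q)$. Its mean is $(m\alpha-1)q'$.

\subsection{Download-time Models and Service Rate}
Each accessed node delivers its whole content after an independent random time. The download ends when the delivered fractions add up to at least $1$. The rate of an accessed set is the reciprocal of its mean download time, and is $0$ if the set holds too little data. The \emph{service rate} is the mean of this rate over the accessed set. For the $\alpha$ quasi-uniform allocation we denote it by $\mu_s(\alpha)$.

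We choose the time unit so that the node rate $\mu$ of \cite{pns} equals $1$. With $H_j$ the $j$-th harmonic number, put
\[
g_\alpha(j)=\frac{\alpha}{H_j-H_{j-\alpha}}\quad(j\ge\alpha),\qquad g_\alpha(j)=0\quad(j<\alpha).
\]
The three service models are as follows.
\begin{itemize}
\item \emph{Small files.} Delivery times are exponential with mean $1$.
\item \emph{Scaled exponential service.} Delivery times are exponential with mean $1/\alpha$, and $\mu_s(\alpha)=\E g_\alpha(\varphi_\alpha)$.
\item \emph{Shifted exponential service.} A delivery time is $\delta/\alpha$ plus an exponential time with mean $1$, where $\delta>0$ is the quantity $\Delta\mu$ of \cite{pns}. Then
\begin{equation}\label{eq:shift}
\mu_s(\alpha)=\E\frac{R_\alpha}{1+\delta R_\alpha/\alpha},\qquad R_\alpha=\frac{g_\alpha(\varphi_\alpha)}{\alpha}.
\end{equation}
\end{itemize}

For $w>0$, let $G_\alpha(w)$ be the harmonic mean of $w,w+1,\dots,w+\alpha-1$, and let $G_\alpha(w)=0$ for $w\le0$. Then $g_\alpha(j)=G_\alpha(j-\alpha+1)$. The function $G_\alpha$ is concave on $[0,\infty)$, and $G_\alpha'(w)\ge1$ for $w>0$ by the Cauchy--Schwarz inequality. Appending one term to the harmonic mean gives, for $j\ge\alpha+1$,
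\begin{equation}\label{eq:step}
g_{\alpha+1}(j)=\frac{\alpha+1}{\alpha+\sigma}\,g_\alpha(j-1),\qquad \sigma=\frac{g_\alpha(j-1)}{j}\in(0,1).
\end{equation}

\subsection{Probabilistic Tools}
Let $X$ be $\Hyp(n,K,j)$ or $\Bin(K,q)$, with mean $\nu$.
\begin{itemize}
\item[(F1)] $X$ is distributed as a sum of $K$ independent Bernoulli variables, possibly degenerate. In the hypergeometric case it is also distributed as a sum of $j$ such variables \cite{vm}. Hence $\Var X\le\nu$, and the mass function and distribution function of $X$ are log-concave.
\item[(F2)] Suppose $X$ is a sum of $L$ independent Bernoulli variables, and let $X'\sim\Bin(L,\nu/L)$. Then $\E f(X)\le\E f(X')$ for convex $f$, and $\Prob(X>c)\le\Prob(X'>c)$ for integers $c\ge\nu$ \cite{hoeffding}.
\item[(F3)] $\Prob(X\le c)\ge1/2$ for integers $c\ge\nu$ \cite{js}.
\item[(F4)] For integer $c$, $\E[(X-\nu)\mathbf 1_{X>c}]=\tau\,\Prob(X=c)$, where $\tau=(K-c)(j-c)/n$ or $\tau=(K-c)q$, respectively. This is de Moivre's identity (see \cite{dz}), and it is checked by taking differences in $c$.
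\end{itemize}
We also need a standard form of variation diminishing \cite{karlin}.

\begin{lemma}\label{le:cross}
Let $D$ be a function on $\{0,\dots,m\beta\}$ with $D(j)\le0$ for $j<j_0$ and $D(j)>0$ for $j\ge j_0$. If $\E D(\varphi_\beta)\ge0$ and $\Prob(\varphi_\beta\ge j_0)>0$ at some access level, then $\E D(\varphi_\beta)>0$ at every higher access level.
\end{lemma}
\begin{IEEEproof}
Let $P_1$ and $P_2$ be the mass functions of $\varphi_\beta$ at the lower and the higher level. For $i<j$ we have $P_1(j)P_2(i)\le P_1(i)P_2(j)$, strictly if the left side is positive. This is immediate for the binomial law. For the hypergeometric law it follows from the strict log-concavity of $l\mapsto\binom{N-m\beta}{l}$.

Put $a_l=\sum_{j\ge j_0}D(j)P_l(j)$ and $b_l=-\sum_{i<j_0}D(i)P_l(i)$. Then $a_1\ge b_1$ and $a_1>0$. Also $a_2>0$, since $\varphi_\beta$ increases stochastically with $q$. If $b_2=0$, we are done. Otherwise $a_1b_2<a_2b_1\le a_2a_1$.
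\end{IEEEproof}

\section{Problem Statement and Contributions}\label{sec:contrib}

We ask which allocation maximizes the service rate. For large files, as in \cite{pns}, \emph{optimal} means maximizing $\mu_s(\alpha)$ over $1\le\alpha\le M$. Our main criterion uses the quantity
\begin{equation}\label{eq:I}
I=\E\frac1{2B_2+1}=
\begin{cases}
\displaystyle\sum_{i=0}^{2m-1}\frac{\binom{2m-1}{i}\binom{N-2m}{r-1-i}}{(2i+1)\binom{N-1}{r-1}}&\text{(fixed-size access)},\\[3ex]
\displaystyle\int_0^1\bigl(p+(1-p)u^2\bigr)^{2m-1}du&\text{(probabilistic access)}.
\end{cases}
\end{equation}
Table~\ref{tab} lists our conditions for minimal spreading.

\begin{table}[h]
\caption{Minimal spreading for large files, under either access model}\label{tab}
\centering
\begin{tabular}{lll}
\toprule
&Scaled exponential&Shifted exponential\\
\midrule
Optimal if&$I\ge1/2$&$x\le\max\{1/5,\ (2\delta)^{-1/2}-1\}$\\
Non-optimal if&$I<1/2$&$x\ge(2\delta)^{-1/2}+2$\\
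\bottomrule
\end{tabular}
\end{table}

Our results compare with those of \cite{pns} as follows.
\begin{itemize}
\item For scaled exponential service, Theorem~\ref{th:min} replaces the four one-sided conditions in \cite[Thms.~4, 5, 7, 8]{pns} by one necessary and sufficient condition.
\item For the same service model, Theorem~\ref{th:mono} proves the monotonicity asserted in \cite[Conjs.~1, 2]{pns}. Theorem~\ref{th:max} gives sharp conditions for maximal spreading to beat every other $\alpha$, whereas \cite[Thm.~3]{pns} compares it only with $\alpha=1$.
\item For shifted exponential service, Theorem~\ref{th:shift} shows that there is a single threshold and bounds it. It also shows that the third assertion of both conjectures fails for small $\delta$.
\item For small files, Theorem~\ref{th:small} removes the restriction to quasi-uniform allocations from \cite[Thms.~1, 2]{pns}.
\end{itemize}

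\section{Allocations for Small Files}\label{sec:small}

\begin{theorem}\label{th:small}
In the small file model, under either access model, every allocation has service rate at most $x$. Equality holds if and only if the file is replicated on $m$ nodes.
\end{theorem}
\begin{IEEEproof}
We use a Wald-type identity. Fix an accessed set $\mathcal A$ that can recover the file. Let $\tau_i$ be the delivery times and $T$ the download time. Let $T_i\le\infty$ be the download time without node $i$. It is independent of $\tau_i$, so
\[
\Prob(\tau_i\le T)=\Prob(\tau_i\le T_i)=\E\min(\tau_i,T_i)=\E\min(\tau_i,T).
\]
Therefore $1\le\sum_{i\in\mathcal A}u_i\Prob(\tau_i\le T)\le\E T\sum_{i\in\mathcal A}u_i$. So the rate of any set $\mathcal A$ is at most $\sum_{i\in\mathcal A}u_i$, whose mean is $x$.

Replication attains this bound. If $0<u_i<1$, the bound is strict for every $\mathcal A$ containing $i$, because either the rate is $0$ or $\Prob(\tau_i<T)>0$.
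\end{IEEEproof}

\section{Allocations for Large Files with Scaled Exponential Service}\label{sec:scaled}

For $\alpha<\beta$ we have $\mu_s(\beta)-\mu_s(\alpha)=\E D_{\alpha,\beta}(\varphi_\beta)$, where
\[
D_{\alpha,\beta}(j)=g_\beta(j)-\E g_\alpha(X),\qquad X\sim\Hyp(m\beta,m\alpha,j).
\]
This function does not depend on the access model, and it is nonpositive for $j<\beta$.

\subsection{Monotonicity of the Optimal Spreading}
We show that $D_{\alpha,\beta}(j)>0$ for $j\ge\beta$. Jensen's inequality alone does not give this, because $g_\alpha$ is not concave across the recovery threshold. The following lemma, proved in Appendix~\ref{app:series}, controls the loss.

\begin{lemma}\label{le:series}
Let $\ell\ge0$, $b\ge1$, and $u\ge\max\{1,\ell\}$. Let $j\ge\max\{2,4\ell(\ell+2)\}$ be an integer. Then
\[
\sum_{n\ge0}\frac{n-\ell}{(n+b)(n+u)(n+j+1)}\ge0 .
\]
\end{lemma}

\begin{lemma}\label{le:key}
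If $1\le\alpha<\beta\le j\le m\beta$, then $D_{\alpha,\beta}(j)>0$.
\end{lemma}
\begin{IEEEproof}
Put $t=\alpha/\beta$, $b=j-\beta+1$, and $W=X-\alpha+1$. The mean of $W$ is $c=t(b-1)+1$, so $\max\{1,tb\}\le c\le b$. Let $\epsilon=\Prob(W\le0)<1$ and $\bar w=\E[W\mid W>0]$. By Jensen's inequality,
\[
\E g_\alpha(X)\le(1-\epsilon)G_\alpha(\bar w).
\]
Define $S(w)=\sum_{n\ge0}1/((n+w)(n+j+1))$, which is decreasing in $w$. By telescoping,
\[
\frac1{G_\alpha(w)}=\sum_{n\ge0}\frac1{(n+w)(n+w+\alpha)},\qquad \frac1{g_\beta(j)}=S(b).
\]
We have $X\le j$, and $X$ takes the value $\lfloor tj\rfloor\in[\alpha,j)$ with positive probability. Hence $\bar w+\alpha<j+1$, and so $1/G_\alpha(\bar w)>S(\bar w)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
S(\bar w)\ge(1-\epsilon)S(b).
\end{equation}
If $\epsilon=0$, this holds because $\bar w=c\le b$. Otherwise let $\ell=\E[-W\mid W\le0]$. Then
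\[
\bar w=\frac{c+\epsilon\ell}{1-\epsilon}\le u:=\frac{b+\epsilon\ell}{1-\epsilon},\qquad
S(u)-(1-\epsilon)S(b)=\epsilon\sum_{n\ge0}\frac{n-\ell}{(n+b)(n+u)(n+j+1)} .
\]
It remains to check the hypotheses of Lemma~\ref{le:series}.

Let $F$ be the distribution function of $W$, and put $\rho=F(-1)/F(0)<1$. By log-concavity, $F(w-1)\le\rho F(w)$ for $w\le0$, and $F(w-1)\ge\rho F(w)$ for $w\ge1$. The first inequality gives $\ell=\sum_{w\le-1}F(w)/F(0)\le\rho/(1-\rho)$, that is,
\begin{equation}\label{eq:rho}
1-\rho\le\frac1{1+\ell}.
\end{equation}
The second inequality, (F3), and Bernoulli's inequality give
\[
\epsilon\ge\rho^bF(b)\ge\frac12\Bigl(1-\frac b{1+\ell}\Bigr).
\]
Thus $2\epsilon\ell\ge\ell-b$, which is equivalent to $u\ge\ell$. Also $u\ge b\ge1$.

Finally, (F4) at the point $\alpha-1$ reads
\[
\epsilon(c+\ell)=\frac{(m\alpha-\alpha+1)(j-\alpha+1)}{m\beta}\,\epsilon(1-\rho).
\]
With \eqref{eq:rho}, this gives
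\[
(c+\ell)(1+\ell)\le t(j-\alpha+1)=t(1-t)\beta+tb\le\beta/4+c .
\]
Since $c\ge1$, we get $4\ell(\ell+2)\le\beta\le j$. Lemma~\ref{le:series} now gives \eqref{eq:goal}.
\end{IEEEproof}

\begin{theorem}[monotonicity of the optimal $\alpha$]\label{th:mono}
Consider scaled exponential service under either access model, with $N$ and $m$ fixed. If $\alpha_1$ is optimal at access level $q_1$ and $\alpha_2$ is optimal at $q_2>q_1$, then $\alpha_2\ge\alpha_1$.
\end{theorem}
\begin{IEEEproof}
Let $\beta=\alpha_1$ and $\alpha<\beta$. At level $q_1$ we have $\E D_{\alpha,\beta}(\varphi_\beta)\ge0$. We also have $\Prob(\varphi_\beta\ge\beta)>0$, since $\mu_s(\beta)\ge\mu_s(1)=x>0$. By Lemmas~\ref{le:cross} and~\ref{le:key}, $\mu_s(\beta)>\mu_s(\alpha)$ at level $q_2$.
\end{IEEEproof}

\subsection{Exact Optimality Condition for Minimal Spreading}

\begin{theorem}[minimal spreading]\label{th:min}
Under scaled exponential service and either access model, the following are equivalent:
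\begin{enumerate}
\item minimal spreading is optimal;
\item $\mu_s(1)\ge\mu_s(2)$;
\item $I\ge1/2$, with $I$ as in \eqref{eq:I};
\item $\mu_s(1)\ge\mu_s(2)\ge\dots\ge\mu_s(M)$.
\end{enumerate}
\end{theorem}

The proof compares consecutive values of $\alpha$. The function $D_{\alpha,\alpha+1}$ has only one negative value. We bound its positive values by a linear function, whose mean (F4) evaluates exactly. Write
\begin{equation}\label{eq:notation}
\beta=\alpha+1,\quad D=D_{\alpha,\beta},\quad g=\frac\alpha{H_\alpha},\quad e_\alpha=\Bigl(\frac\beta\alpha\Bigr)^\alpha,\quad C_\alpha=\binom{m\beta}{\beta}\Big/\binom{m\alpha}{\alpha}.
\end{equation}
Put $y=(m-\frac12)(r-\alpha)/N$ under fixed-size access and $y=(m-\frac12)q$ under probabilistic access.

The intervals $[l/\alpha,(l+1)/\beta]$, $0\le l<\alpha$, are disjoint. Their union $U\subset[0,1]$ has length $1/2$. Since $1/(m-u)$ increases with $u$,
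\begin{equation}\label{eq:C}
C_\alpha=me_\alpha\prod_{l=0}^{\alpha-1}\frac{m-(l+1)/\beta}{m-l/\alpha}
=me_\alpha\exp\Bigl(-\int_U\frac{du}{m-u}\Bigr)\le e_\alpha\Bigl(m-\frac12\Bigr).
\end{equation}
The linear bound is the next lemma, proved in Appendix~\ref{app:line}.

\begin{lemma}\label{le:line}
Suppose $I\ge1/2$, $m\ge2$, $2\le\alpha<M$, and $y>0$. Then, for $\beta\le j\le m\beta$,
\[
y\,e_\alpha D(j)/g<j/\beta-x .
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:min}]
We have $\mu_s(1)=x$ and $g_2(j)=j\bigl(1-\frac1{2j-1}\bigr)$. By \eqref{eq:bias}, $\mu_s(2)=2x(1-I)$, so 2) and 3) are equivalent. Clearly 4) implies 1), and 1) implies 2). It remains to show that $I\ge1/2$ implies $\mu_s(\beta)\le\mu_s(\alpha)$ for $2\le\alpha<M$.

If $m=1$, then $I=1-2q'/3$, so $q'\le3/4$. Here $\mu_s(\alpha)=(\alpha/H_\alpha)\Prob(\varphi_\alpha=\alpha)$, so $\mu_s(\beta)\le q'\frac{\beta H_\alpha}{\alpha H_\beta}\mu_s(\alpha)$. The fraction is $27/22$ for $\alpha=2$ and is below $4/3$ for $\alpha\ge3$, which settles this case.

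Let $m\ge2$. If $y\le0$, then $r<\beta$ and $\mu_s(\beta)=0$. So let $y>0$, and write $P_j=\Prob(\varphi_\beta=j)$. We have $D(j)=0$ for $j<\alpha$, and $D(\alpha)=-g\eta$ with $\eta=\binom{m\alpha}\alpha/\binom{m\beta}\alpha$. Since $C_\alpha\eta=(m\beta-\alpha)/\beta$, (F4) and \eqref{eq:C} give
\[
\sum_{j\ge\beta}\Bigl(\frac j\beta-x\Bigr)P_j=\frac{C_\alpha\eta\,y}{m-1/2}P_\alpha\le y\,e_\alpha\eta P_\alpha .
\]
By Lemma~\ref{le:line}, $\sum_{j\ge\beta}D(j)P_j\le g\eta P_\alpha$. This says that $\E D(\varphi_\beta)\le0$.
\end{IEEEproof}

\subsection{Optimality Conditions for Maximal Spreading}
It was shown in \cite[Claim~5]{ps} that $\mu_s(\alpha)$ increases with $\alpha$ when all nodes are accessed. Maximal spreading in fact becomes optimal much earlier.

\begin{theorem}[maximal spreading]\label{th:max}
Consider scaled exponential service.
\begin{enumerate}
\item Under fixed-size access, maximal spreading is the unique optimum if $r\ge N-(m-1)M$, and it is not optimal if $r<M$. In particular, when $m$ divides $N$, it is optimal if and only if $r\ge N/m$.
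\item Under probabilistic access, $\mu_s(\alpha)$ is strictly increasing in $\alpha$ if $p\le1-1/m$. If $p>1-1/m$, then maximal spreading is non-optimal for all sufficiently large $N$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) If $r\ge N-(m-1)M$, then $\varphi_M\ge M$ surely, and Lemma~\ref{le:key} applies with $\beta=M$. If $r<M$, then $\mu_s(M)=0$.

2) If $x<1$, then $\mu_s(\alpha)\le m\alpha\,\Prob(\varphi_\alpha\ge\alpha)\to0$ by the Chernoff bound. This proves the second claim. The first is clear for $m=1$, since $\alpha/H_\alpha$ increases. For $m\ge2$, Lemmas~\ref{le:cross} and~\ref{le:key} reduce it to the case $q=1/m$. There $(2m-1)q\ge3/2$, so $I<1/2$ by \eqref{eq:qbounds} in Appendix~\ref{app:line}. Hence $\mu_s(2)>\mu_s(1)$.

Let $\alpha\ge2$, use the notation \eqref{eq:notation}, and let $j=\beta+z$ with $0\le z\le(m-1)\alpha$. It suffices to show that
\[
Q=\frac{g_\beta(j)\,\Prob(\varphi_\beta=j)}{g_\alpha(j-1)\,\Prob(\varphi_\alpha=j-1)}>1 .
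\]
At $z=0$, the ratio of the two probabilities is
\[
C_\alpha\,qp^{m-1}=\prod_{l=1}^{m-1}\frac{\alpha+l/m}{\alpha+l/(m-1)}\ge\sqrt{\alpha/\beta}.
\]
To see the inequality, let $c_l$ be the integral of $1/(\alpha+u)$ over $[\frac{l-1}{m-1},\frac l{m-1}]$. The interval $[\frac lm,\frac l{m-1}]$ is the rightmost fraction $l/m$ of this one. So minus the logarithm of the product is at most $\sum_l(l/m)c_l$. As $c_l$ decreases, Chebyshev's sum inequality bounds this by $\frac12\sum_lc_l=\frac12\ln(\beta/\alpha)$.

For general $z$, the ratio of probabilities has the further factor
\[
\prod_{l=0}^{z-1}\frac{(m-1)\beta-l}{(m-1)\alpha-l}\cdot\frac{\beta+l}{\beta+l+1}\ge\Bigl(1+\frac z\alpha\Bigr)\frac\beta j=1+\frac z{\alpha j}.
\]
By \eqref{eq:step}, $Q\ge(\sqrt{\alpha\beta}+z/j)/(\alpha+\sigma)$. So we need $\sigma<\sqrt{\alpha\beta}-\alpha+z/j$. For $z=0$,
\[
\sigma=\frac\alpha{\beta H_\alpha}\le\frac49<\sqrt6-2\le\sqrt{\alpha\beta}-\alpha .
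\]
For $z\ge1$, bounding the harmonic mean by the arithmetic mean gives $\sigma\le\frac12+\frac z{2j}$. This suffices, because $\sqrt{\alpha\beta}-\alpha\ge\frac12-\frac1{8\alpha}$ and $\frac z{2j}\ge\frac1{2(\alpha+2)}>\frac1{8\alpha}$.
\end{IEEEproof}

\subsection{Numerical Examples}
Take $N=40$ and $m=2$ under fixed-size access. The conditions of \cite{pns} show that minimal spreading is optimal for $r\le7$ and non-optimal for $r\ge27$. Here $I\approx0.516$ at $r=13$ and $I\approx0.487$ at $r=14$. So minimal spreading is optimal exactly for $r\le13$, and maximal spreading exactly for $r\ge20$.

Under probabilistic access, minimal spreading is optimal exactly for $p\ge p_m$, where $p_m$ solves $I=1/2$. We get $p_1=1/4$, $p_2\approx0.672$, $p_3\approx0.792$, and $p_4\approx0.848$. The limit of $m(1-p_m)$ is approximately $0.565$. In contrast, the non-optimality condition of \cite{pns} requires $p\le1/2$ for every $m$.

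\section{Allocations for Large Files with Shifted Exponential Service}\label{sec:shift}

\begin{theorem}[minimal spreading]\label{th:shift}
Consider shifted exponential service under either access model, with $N$, $m$, and $\delta>0$ fixed.
\begin{enumerate}
\item If minimal spreading is non-optimal at some access level, it is non-optimal at every higher level.
\item It is optimal if $\delta(2m-1)q(x+2-2q)\le1$, and it is the unique optimum if this inequality is strict. In particular, it is optimal if $x\le(2\delta)^{-1/2}-1$. It is also optimal if $x\le1/5$.
\item It is non-optimal if $x\ge(2\delta)^{-1/2}+2$.
\item It is optimal at every access level if and only if $\delta\le1/(m(2m-1))$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We use the identity
\begin{equation}\label{eq:recip}
\frac j{g_\alpha(j)}=1+\frac1\alpha\sum_{l=1}^{\alpha-1}\frac l{j-l}\qquad(j\ge\alpha).
\end{equation}

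1) Fix $\beta\ge2$. Let $D(j)$ be the mean rate of spreading $\beta$ minus that of spreading $1$, given $\varphi_\beta=j$. Then $D(j)\le0$ for $j<\beta$. For $j\ge\beta$, size-biasing as in \eqref{eq:bias} shows that the conditional rate of spreading $1$ is $j/(\beta\Theta(j))$, where
\[
\frac1{\Theta(j)}=\E\frac1{1+\delta(1+B)},\qquad B\sim\Hyp(m\beta-1,m-1,j-1).
\]
Thus $\Theta$ is nondecreasing. Concavity of $v/(1+\delta v)$ gives $\Theta(j)\ge1+\delta j/\beta$. By \eqref{eq:shift} and \eqref{eq:recip}, $D(j)$ has the sign of
\[
j(\Theta(j)-1)-\frac{\delta j^2}{\beta^2}-\frac1\beta\sum_{l=1}^{\beta-1}\frac{lj}{j-l}.
\]
When $j$ increases by one, the first term grows by at least $\delta(j+1)/\beta\ge\delta(2j+1)/\beta^2$, and the sum decreases. So the expression is increasing, and Lemma~\ref{le:cross} applies.

2) By \eqref{eq:bias} and Jensen's inequality,
\begin{equation}\label{eq:one}
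x/\mu_s(1)\le1+\delta(x+1-q).
\end{equation}
Let $\alpha\ge2$ with $P_s=\Prob(\varphi_\alpha\ge\alpha)>0$, and let $\alpha\le j\le m\alpha$. Apply Jensen's inequality with weights $l$ to the sum in \eqref{eq:recip}, and note that
\[
j-\frac{2\alpha-1}3\le j-1-\frac{\alpha-2}2\le(j-1)\frac{\alpha(2m-1)}{2(m\alpha-1)} .
\]
This gives $g_\alpha(j)/j\le(j-1)/(j-1+c)$ with $c=\frac{(\alpha-1)(m\alpha-1)}{\alpha(2m-1)}$. The bound also holds for $1\le j<\alpha$, and it is concave and increasing in $j$. By \eqref{eq:bias}, $x/\E R_\alpha\ge1+c/((m\alpha-1)q)$. Jensen's inequality in \eqref{eq:shift}, conditional on $\varphi_\alpha\ge\alpha$, now gives
\begin{equation}\label{eq:alpha}
\frac x{\mu_s(\alpha)}\ge\frac x{\E R_\alpha}+\frac{\delta x}{\alpha P_s}\ge1+\frac{1-1/\alpha}{(2m-1)q}+\frac{\delta x}{\alpha P_s}.
\end{equation}
Since $P_s\le1$, this is at least the right side of \eqref{eq:one} whenever
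\[
\delta(2m-1)q\Bigl(x+\frac\alpha{\alpha-1}(1-q)\Bigr)\le1,
\]
and strict inequality carries over. As $\alpha/(\alpha-1)\le2$, the first claim follows. The second follows from $(2m-1)q(x+2-2q)\le2(x+1)^2$.

If $x\le1/5$, the union bound gives $\alpha P_s\le\alpha(\alpha x)^\alpha/\alpha!$. The right side is $4x^2$ at $\alpha=2$, and its successive ratios are at most $27x/8<1$. So \eqref{eq:alpha} is at least $1+\delta/(4x)\ge1+\delta(1+x)$.

3) Let $\nu=\E R_2$ and $V=\Var R_2$. Jensen's inequality and the Cauchy--Schwarz inequality give, respectively,
\[
\frac1{\mu_s(1)}\ge\frac1x+\delta,\qquad \frac1{\mu_s(2)}\le\frac1\nu+\frac\delta2\Bigl(1+\frac V{\nu^2}\Bigr).
\]
As $\nu\le x$, it suffices to show that $x-\nu<\frac\delta2(\nu^2-V)$. By (F2), $\E\frac1{\varphi_2+1}\le\frac1{2x}$. Since $\frac j{2j-1}\le\frac12+\frac1{j+1}$,
\[
x-\nu=\frac12\,\E\frac{\varphi_2}{2\varphi_2-1}\le\frac14\Bigl(1+\frac1x\Bigr).
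\]
Hence $\nu^2\ge x^2-(x+1)/2$. The increments of $g_2$ lie in $[0,4/3]$, so $V\le\frac49\Var\varphi_2\le\frac89x$. For $x\ge2+(2\delta)^{-1/2}$ we conclude that
\[
\nu^2-V\ge x^2-\frac{25}{18}x-\frac12>(x-2)^2\Bigl(1+\frac1x\Bigr)\ge\frac1{2\delta}\Bigl(1+\frac1x\Bigr).
\]

4) Sufficiency follows from 2), because $q(x+2-2q)=(m-1)q^2+q(2-q)\le m$. For necessity, take $q=1$. Then $1/\mu_s(1)=\delta+\frac1m$ and $1/\mu_s(2)=\frac\delta2+\frac1{2m}+\frac1{2m-1}$.
\end{IEEEproof}

\begin{remark}
Conjectures~1 and~2 of \cite{pns} are also proposed there for shifted service. Their third assertion is that maximal spreading is optimal when access is good enough. By the proof of part 4) and the uniqueness in part 2), this fails whenever $\delta<1/(m(2m-1))$. That a very small shift favors replication was observed informally in \cite[Sec.~IV]{ps}.
\end{remark}

For a numerical example, take probabilistic access with $m=20$ and $\delta=0.02$. Minimal spreading is then optimal for $p\ge0.8$ and non-optimal for $p\le0.65$. The conditions of \cite{pns} decide no value of $p$ between $0.5$ and $0.98$. For small $m$, however, part 3) may be vacuous, and the conditions of \cite{pns} remain useful.

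\section{Conclusions and Open Problems}\label{sec:con}
Under scaled exponential service, the best quasi-uniform spreading never decreases as access improves. It leaves $\alpha=1$ exactly when $\alpha=2$ becomes better. Two problems remain open.

\subsubsection{Shifted exponential service} We have not determined the exact threshold for minimal spreading in this model, and we have not settled the monotonicity of the optimal $\alpha$.

\subsubsection{General allocations of large files} Our large file results concern quasi-uniform allocations only. We do not know whether unequal allocations can do better.

\appendices
\section{Proof of Lemma~\ref{le:series}}\label{app:series}
The terms of the series change sign at most once, from negative to positive. Increasing $b$, $u$, or $j$ multiplies them by a positive increasing function of $n$, which keeps a nonnegative sum nonnegative. So we may take $b=1$ and $u=\max\{1,\ell\}$, and we may decrease $j$.

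Let $h(u)=\sum_{n\ge0}1/((n+1)(n+u))$, so that $h(1)=\pi^2/6$ and $h(j+1)=H_j/j$. By partial fractions, the series multiplied by $j+1-u>0$ equals
\begin{equation}\label{eq:pf}
H_j\Bigl(1+\frac{\ell+1}j\Bigr)-(u+\ell)h(u).
\end{equation}
If $\ell\le2/3$, take $j=2$. Then \eqref{eq:pf} is at least $\frac32-\frac53\bigl(\frac{\pi^2}6-\frac34\bigr)>0$. If $2/3<\ell\le1$, the hypothesis forces $j\ge8$, and we take $j=8$. Then \eqref{eq:pf} is at least $\frac54H_8-\frac{\pi^2}3>0$.

Now let $\ell>1$, so that $u=\ell$ and $j\ge12$. We have
\[
\frac d{d\ell}\,\ell h(\ell)=\sum_{n\ge1}\frac n{(n+1)(n+\ell)^2}\le\sum_{n\ge1}\frac1{(n+\ell)(n+\ell+1)}=\frac1{\ell+1}.
\]
Hence $2\ell h(\ell)\le\frac{\pi^2}3+2\ln\frac{\ell+1}2$. On the other hand, $(\ell+1)H_j>4$ and $j+4\ge4(\ell+1)^2$, so
\[
H_j\Bigl(1+\frac{\ell+1}j\Bigr)>0.577+\ln j+\frac4j\ge0.577+2\ln(2\ell+2).
\]
Thus \eqref{eq:pf} exceeds $0.577+4\ln2-\pi^2/3>0$.\hfill\IEEEQED

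\section{Proof of Lemma~\ref{le:line}}\label{app:line}
Write $j=\beta+z$, $s=z/\beta$, $t=\alpha/\beta$, and $d_z=e_\alpha D(j)/g$. We must show that
\begin{equation}\label{eq:target}
x+yd_z<1+s .
\end{equation}

\subsection{Bounds on the Access Level}
We first show that, for $m\ge2$, the condition $I\ge1/2$ implies
\begin{equation}\label{eq:qbounds}
(2m-1)q'\le1.132\qquad\text{and}\qquad q'\le\bar q:=\frac{1.15}{2m-1/2}.
\end{equation}
Let $n=2m-1$ and $v=1-u^2$. By (F2), $I\le I_n(q')\le J(nq')$, where
\[
I_n(q)=\int_0^1(1-qv)^n\,du=\sum_{i=0}^n\binom ni\frac{q^i(1-q)^{n-i}}{2i+1},\qquad
J(c)=\int_0^1e^{-cv}du=e^{-c}\sum_{i\ge0}\frac{c^i}{i!\,(2i+1)} .
\]
Both functions are decreasing. The first bound follows from $J(1.132)<0.4996$.

For $m=2,3,4,5$, the value $I_n(\bar q)$ is below $0.4995$, $0.4983$, $0.4975$, and $0.4970$, respectively. For $m\ge6$ we have $\bar q\le0.1$ and $n\bar q=1.15-\bar q/2\ge1$. The inequality $\ln(1-w)\le-w-w^2/2$ then gives
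\[
(1-\bar qv)^n\le e^{-1.15v}e^{v(1-v)/20}\le e^{-1.15v}\bigl(1+0.0505\,v(1-v)\bigr).
\]
Now $J(1.15)<0.4945$, $ve^{-1.15v}<0.32$, and $\int_0^1(1-v)\,du=1/3$. So $I_n(\bar q)<0.4999$, which completes the proof of \eqref{eq:qbounds}.

Let $d^*=0.695$, $0.71$, and $0.719$ for $m=2$, $m=3$, and $m\ge4$, respectively. Then $(m+d^*(m-\frac12))\bar q<1$. This is a direct check for $m\le4$, and the left side decreases in $m$ for $m\ge4$. We claim that
\begin{equation}\label{eq:xy}
y\le0.566,\qquad x+y\le1.15,\qquad\text{and}\qquad x+d^*y<1\ \text{ if }\alpha\ge3 .
\end{equation}
Under probabilistic access these are immediate. Under fixed-size access they follow from $(r-\alpha)/N\le q'$ and
\begin{align*}
N(x+y)&\le(2m-\tfrac12)(r-1)+\tfrac12\le1.15N,\\
N(x+d^*y)&\le\bigl(m+d^*(m-\tfrac12)\bigr)(r-1)+m-d^*(2m-1)<N\qquad(\alpha\ge3).
\end{align*}
Since $0.566\cdot1.766<1$ and $0.735<1-0.15\cdot1.766$, \eqref{eq:xy} shows that each of the following conditions implies \eqref{eq:target}:
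\begin{itemize}
\item[(A)] $\alpha\ge3$ and $d_z\le d^*+1.766s$;
\item[(B)] $s\ge0.15$ and $d_z\le0.735+1.766s$.
\end{itemize}

\subsection{A General Bound on $D$}
Write $G=G_\alpha$ and $i=z+1$. Let $Y\sim\Hyp(m\beta,m,j)$, so that $\E Y=1+s$. Then
\[
D(j)=\kappa+G(i)-\E G(i+1-Y),\qquad\kappa=g_\beta(j)-g_\alpha(j-1).
\]
The function $K(w)=G(w)-w$ is concave and nondecreasing on $[0,\infty)$, with $K(0)=0$ and $K(1)=g-1$. Let $a\in[0,g-1]$ satisfy $az\ge K(i)-K(1)$. For every integer $w\le i+1$,
\[
G(i)-G(w)\le(i-w)+a(i-w)^++(g-1-a)\mathbf 1_{w\le0}.
\]
For $w=i+1$ this is the monotonicity of $K$, and for $1\le w\le i$ it follows from concavity. For $w\le0$ the right side is at least $i+az+K(1)\ge G(i)$. Since $\E(Y-1)^+=s+\Prob(Y=0)\le s+t^j$, we obtain
\begin{equation}\label{eq:D}
D(j)\le\kappa+s+a(s+t^j)+(g-1-a)\Prob(Y\ge z+2).
\end{equation}
By the union bound, $\Prob(Y\ge z+2)\le\omega_z:=\binom{\beta+z}{z+2}\beta^{-z-2}$. We have $\omega_1<1/6$, and $\omega_{z+1}\le\frac5{12}\omega_z$ for $z\ge1$.

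We need two bounds on $\kappa$:
\begin{equation}\label{eq:kappa}
e_\alpha\kappa\le0.685(1+s)\quad(\alpha\ge3),\qquad\text{and}\qquad\kappa\le\tfrac12 .
\end{equation}
By \eqref{eq:step}, $\kappa=j\sigma(1-\sigma)/(\alpha+\sigma)$. Maximizing over $\sigma$ gives $\kappa\le j(\sqrt\beta-\sqrt\alpha)^2\le j/(4\sqrt{\alpha\beta})$. So $e_\alpha\kappa\le\frac14(1+1/\alpha)^{\alpha+1/2}(1+s)$. The coefficient decreases in $\alpha$ and is below $0.685$ at $\alpha=3$.

For the second bound, convexity of $1/w$ and the inequality between the logarithmic and geometric means give
\[
\frac\alpha{G(i)}\le\ln\frac{j-1/2}{z+1/2}\le\frac\alpha{\sqrt{(z+1/2)(j-1/2)}}.
\]
Hence $G(i)^2\ge zj$, that is, $j(1-\sigma^2)\le\beta$. Therefore $\kappa\le\beta\sigma/((1+\sigma)(\alpha+\sigma))$, which is at most $1/2$ because $(1-\sigma)(\alpha-\sigma)\ge0$.

\subsection{The Case $\alpha\ge3$}
Let $z=0$, so that $\E Y=1$. Apply (F2) with $L=m$ for $m=2,3$. For $m\ge4$, pad with zero summands and let $L\to\infty$. This bounds $\Prob(Y\ge2)$ by $1/4$, $7/27$, and $1-2/e$, respectively. In each case $e\,\Prob(Y\ge2)\le d^*$. Taking $a=0$ in \eqref{eq:D} gives $gd_0\le0.685+(g-1)d^*\le gd^*$, so (A) holds.

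For $z\ge1$, take $a=K(2)-K(1)$, which is admissible by concavity. Since $e_\alpha t^j\le t^2$,
\begin{equation}\label{eq:dz}
gd_z\le e_\alpha\kappa+e_\alpha(1+a)s+at^2+(g-1-a)e_\alpha\omega_z .
\end{equation}

\emph{Subcase $\alpha\ge5$.} Put $\theta=(1+a)/g=t/(H_\beta-1)$. Then $1/\theta$ is the average of $1,\dots,\alpha$ with weights proportional to $1/(l(l+1))$. So $\theta$ decreases with $\alpha$, while $g$ increases. By \eqref{eq:kappa} and \eqref{eq:dz},
\[
d_z\le\Bigl[\frac e6+\Bigl(1-\frac e6\Bigr)\theta-\frac{0.315}g\Bigr]+\Bigl[\frac{0.685}g+e_\alpha\theta\Bigr]s .
\]
The first bracket is below $0.695$. For $\alpha\ge11$ use $\theta<0.436$, and for $5\le\alpha\le10$ use $\theta<0.575$ and $g<3.42$. The second bracket is below $1.75$. For $\alpha=5$ use $g>2.18$, $e_5<2.49$, and $\theta<0.575$. For $\alpha\ge6$ use $g>2.44$, $e_\alpha<e$, and $\theta<0.539$. So (A) holds.

\emph{Subcase $\alpha=4$.} Here $g=48/25$, $G(2)=240/77$, and $s\ge1/5$. By \eqref{eq:kappa} and \eqref{eq:dz},
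\[
d_z\le\min\{0.357(1+s),\,0.636\}+1.522s+0.219 .
\]
Replacing the minimum by the average gives $d_z\le0.716+1.701s$. So (B) holds.

\emph{Subcase $\alpha=3$.} Here $g=18/11$, $G(2)=36/13$, and $s=z/4$. We get
\[
d_z\le\min\{0.419(1+s),\,0.725\}+1.642s+0.046+0.73\,\omega_z .
\]
For $z\le2$ this is at most $0.587+2.061s$, with $s\le1/2$. For $z\ge3$ we have $\omega_z<0.03$, so it is at most $0.793+1.642s$, with $s\ge3/4$. In both ranges (B) holds.

\subsection{The Case $\alpha=2$}
Here $g=4/3$, $d_z=\frac{27}{16}D(j)$, and $K(w)=w/(2w+1)$.

Let $z\ge1$ and $n=z+2$. Condition (B) follows if $D(j)-s\le0.435+0.0155z$. We have
\[
\kappa=\frac12+\frac1{2(2n-1)}-\frac{2n}{3n^2-1},\qquad t^j<\frac15 .
\]
Take $a=(K(i)-K(1))/z=1/(3(2n-1))$. Then \eqref{eq:D} gives
\[
D(j)-s\le\frac59+\frac2{5(2n-1)}-\frac{2n}{3n^2-1}+\Bigl(\frac13-a\Bigr)\omega_z .
\]
As $\omega_1=4/27$ and $\omega_2=5/81$, the right side is below $0.445$ for $z=1$ and below $0.461$ for $z=2$, as required. For $z\ge3$ we have $\omega_z\le2/81$, and the right side is at most $0.564-\frac4{9n}$. This is below $0.404+0.0155n=0.435+0.0155z$, because $\frac4{9n}+0.0155n>0.165$ by the AM--GM inequality.

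Finally, let $z=0$. Direct evaluation gives $D(3)=\frac{18}{11}-\frac43(2.2m-1.2)/C_2$. By \eqref{eq:C},
\[
(m-\tfrac12)d_0\le\tfrac{243}{88}(m-\tfrac12)-2.2m+1.2\le0.57m-0.18 .
\]
Also $1/\bar q\ge1.73m-0.42$ for $m\ge2$. Under probabilistic access, therefore, $x+yd_0\le(1.57m-0.18)\bar q<1$.

Under fixed-size access, $y>0$ means $r\ge3$, and \eqref{eq:qbounds} gives $N\ge1+(1.73m-0.42)(r-1)$. Hence
\[
N(1-x-yd_0)\ge(0.16m-0.24)(r-1)-0.43m+0.82,
\]
which is positive for $r\ge4$. If $r=3$, then $B_2$ is a sum of two independent Bernoulli variables. By (F2), $\E B_2\ge1$ would give $I\le7/15$. So $\E B_2=2(2m-1)/(N-1)<1$, that is, $N\ge4m$. Then $N(x+yd_0)\le3.57m<N$. This proves \eqref{eq:target} in all cases.\hfill\IEEEQED

\end{document}
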